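# The Distance from Huber's M-Estimator to the ℓ₁ Estimator under Gaussian Design: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuation algorithms compute the linear ℓ₁ estimator from Huber's M-estimator by decreasing the threshold $\gamma$. We determine how far apart the two estimators are. The design is Gaussian, with $m\to\infty$ observations and $2\le n\le m/2$ unknowns. The errors are i.i.d. with a regular symmetric density, which may be heavy-tailed. For every choice of $0<\gamma\le1$ the distance is, in probability, of exact order
$$\min\{\gamma\sqrt n,\ (\gamma^2n/m)^{1/3},\ (\gamma n/m)^{1/2}\}.$$
The exponent $2/3$ has no counterpart in fixed dimension. When $n$ is proportional to $m$ it governs all thresholds from $m^{-3/2}$ to $1$. In the interior of the two-thirds range, the extrapolated point used in the Madsen–Nielsen stopping test is farther from the ℓ₁ estimator than the M-estimator itself, by an unbounded factor. In that range the same law describes the response of the ℓ₁ estimator to independent uniform perturbations of the observations.

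*Keywords:* ℓ₁ estimator, Huber's M-estimator, continuation, high-dimensional regression, random linear programs.

## 1 Introduction

Let $A\in\Re^{n\times m}$ and $b\in\Re^m$ be the data of a linear model with residuals $r(x)=A^Tx-b$. The ℓ₁ estimator $x_0$ solves

[L1] $$\text{minimize}\quad G_0(x)=\|r(x)\|_1,\tag{1}$$

and Huber's M-estimator $x_\gamma$ [12] with threshold $\gamma>0$ solves

[SL1] $$\text{minimize}\quad G_\gamma(x)=\sum_{i=1}^m\phi(r_i(x),\gamma),\qquad \phi(u,\gamma)=\begin{cases}u^2/(2\gamma),&|u|\le\gamma,\\ |u|-\gamma/2,&|u|>\gamma.\end{cases}\tag{2}$$

The algorithms of Clark and Osborne [7], Madsen and Nielsen [15], Li and Swetits [14] and Pınar [19] reach $x_0$ by way of $x_\gamma$. Their finite termination rests on the piecewise linearity of the path $\gamma\mapsto x_\gamma$, whose last segment ends at $x_0$ [16, 17]. On that segment the error is proportional to $\gamma$. This leaves open how well $x_\gamma$ approximates $x_0$ on the rest of the path, where the algorithms do their work.

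The same question arises in statistics, since (2) is median regression smoothed with a uniform kernel. Pan and Zhou [18] give a linear expansion of $x_0$ with a remainder of order $(n/m)^{3/4}$, up to logarithms. He, Pan, Tan and Zhou [11] give an expansion of the smoothed estimator. The leading terms differ by about $(\gamma n/m)^{1/2}$, which exceeds that remainder only if $\gamma\gg(n/m)^{1/2}$. When $n$ is proportional to $m$, El Karoui et al. [9], Donoho and Montanari [8], and Thrampoulidis, Abbasi and Hassibi [22] find the limiting error of an M-estimator with a fixed loss. These limits do not give the distance between the two estimators when $\gamma$ decreases with $m$.

We find the order of this distance for all $0<\gamma\le1$ and $2\le n\le m/2$, assuming a Gaussian design and i.i.d. errors with a regular symmetric density. Theorem 1 gives matching upper and lower bounds in probability, without logarithmic factors. They are shown in Table 1. To our knowledge the middle line is new, as is the last line for $\gamma$ below $(n/m)^{1/2}$ in growing dimension.

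**Table 1.** Order of $\|x_\gamma-x_0\|$

| Threshold | Distance |
|---|---|
| $\gamma\le 1/(m\sqrt n)$ | $\gamma\sqrt n$ |
| $1/(m\sqrt n)\le\gamma\le n/m$ | $\gamma^{2/3}(n/m)^{1/3}$ |
| $n/m\le\gamma\le1$ | $\gamma^{1/2}(n/m)^{1/2}$ |

The exponent $2/3$ has a short explanation. The two solutions have a complementarity gap of order at most $\gamma^2m$. An observation that they classify differently contributes the product of two margins to this gap, one from each solution. Small margins are rare, so $N$ such observations cost at least about $N^3/(mn)$. Hence $N$ is at most of order $(\gamma^2m^2n)^{1/3}$. Finally, two fits at distance $t\gg\gamma$ classify at least about $mt$ observations differently. The lower bound uses the small singular values of the optimal basis.

Section 2 states the main theorem and collects basic properties. Section 3 describes the distribution of the data given the estimator. Sections 4 and 5 treat small thresholds, and Section 6 treats large ones and completes the proof. Section 7 gives consequences for the Madsen–Nielsen algorithm and for the sensitivity of the ℓ₁ estimator.

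## 2 Properties

### 2.1 The Model and the Main Theorem

We make two assumptions.

**(A1)** The columns $a_i$ of $A$ are independent $N(0,\Omega)$ vectors, with $\Omega$ nonsingular.

**(A2)** $b=A^Tx^\circ+e$, where $x^\circ$ is fixed and the $e_i$ are i.i.d. and independent of $A$. Their density $f$ is even and positive. The function $\lambda=\log f$ is locally Lipschitz, and $\lambda'$ varies by at most $K$ on each interval of length one.

The normal, Laplace, logistic, Student and Cauchy densities satisfy (A2). Distances between estimators are measured in the norm $(x^T\Omega x)^{1/2}$. A change of variables allows us to take $\Omega=I$ and $x^\circ=0$. Then $X=A^T$ is a standard Gaussian matrix and $r(x)=Xx-e$.

Throughout, $f$ is fixed and $m\to\infty$, while $n$ and $\gamma$ are deterministic functions of $m$. We write $U\lesssim V$ if $\lim_{C\to\infty}\limsup_mP(U>CV)=0$, and $U\asymp V$ if also $V\lesssim U$.

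**Theorem 1** *Assume (A1), (A2), $2\le n\le m/2$ and $0<\gamma\le1$. Then*
$$\|x_\gamma-x_0\|\asymp\min\Big\{\gamma\sqrt n,\ \Big(\frac{\gamma^2n}{m}\Big)^{1/3},\ \Big(\frac{\gamma n}{m}\Big)^{1/2}\Big\}.$$

These assumptions remain in force, except that Sections 2 and 3 and Lemma 8 also allow $\gamma=0$. A relation $\lesssim$ holds if every subsequence has a further subsequence on which it holds. We may therefore assume that $n$, $\gamma m$, $\gamma m/n$ and $\gamma m\sqrt n$ have limits in $[0,\infty]$.

Positive constants $c,C$ never depend on $m,n,\gamma$. They depend on $f$ only through $K$ and a lower bound for $f(0)$, and they may depend on a stated failure probability $\delta$.

Let $\Lambda(u)$ be the essential supremum of $|\lambda'|$ on $[u-1,u+1]$. Then
$$\Lambda(u)\le K(2+|u|),\qquad|\lambda(u+v)-\lambda(u)|\le|v|(\Lambda(u)+K|v|),\qquad \sup f+E\Lambda(e_1)\le C.\tag{3}$$
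The first two bounds follow directly from (A2). For the third, $\lambda$ grows at rate at least $\Lambda(u)-2K$ over a unit interval on one side of $u$. Hence $f(u)(1+\Lambda(u))\le C\int_{u-1}^{u+1}f$.

### 2.2 Optimality Conditions

For $\gamma\ge0$, a vector $x$ minimizes $G_\gamma$ if and only if there are $y,w\in\Re^m$ with
$$Xx-e=\gamma y+w,\qquad X^Ty=0,\qquad|y_i|\le1,\qquad w_iy_i=|w_i|.\tag{4}$$
Here $y$ solves the dual problem, and every dual solution satisfies (4) with every minimizer.

For $\gamma>0$ we have $y=\psi(r(x)/\gamma)$, where $\psi$ clips each entry to $[-1,1]$. This $y$ is the projection of $-e/\gamma$ onto the dual polytope, so it is a continuous piecewise affine function of $e/\gamma$. For all sufficiently small $\gamma$ it solves the dual of [L1]; see [17] or [19, Theorem 1].

Define the sign vector $s=\operatorname{sign}w$, the active set $S=\{i:s_i=0\}$, and its complement $T$. Put $p=|S|$ and $k=p-n$. We write $y_\gamma,w_\gamma,s^\gamma$ when the threshold matters. Let $H$ be the orthogonal projection onto the range of the row submatrix $X_S$. For $\gamma>0$ and $X_S$ of rank $n$, (4) gives
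$$y_S=-\gamma^{-1}(I-H)e_S-X_S(X_S^TX_S)^{-1}X_T^Ts_T.\tag{5}$$

**Lemma 1** *(a) For almost every $X$, the minimizer is unique for all $e$ and $\gamma$. For fixed $\gamma$, almost surely $y$ is unique, $p\ge n$, and $|y_i|<1$ on $S$. If $\gamma=0$, then $p=n$ almost surely.*

*(b) Suppose that $s_i=\sigma\ne0$, with minimizer $x$, and let only $e_i$ vary. Then $s_i=\sigma$ exactly on the half-line $\sigma e_i<\sigma a_i^Tx-\gamma$, and the minimizer remains $x$ there.*

*Proof:* Almost surely any $n$ rows of $X$ are independent, and no nonempty signed sum of rows lies in the span of fewer than $n$ other rows. Every dual feasible $y$ then has at least $n$ entries in $(-1,1)$. For an optimal $y$, these entries prescribe $n$ residuals, so $x$ is unique.

If $\gamma=0$, almost surely no more than $n$ residuals can vanish, which gives the remaining claims. If $\gamma>0$ and $p>n$, then $H_{ii}<1$. For each $s$, the entries of (5) are thus nonconstant affine functions of $e$, and almost surely differ from $\pm1$.

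For (b), the same $x,y$ satisfy (4) on the whole half-line. Two such half-lines with the same $\sigma$ intersect, so they coincide by uniqueness. □

Part (b) and the boundedness of $f$ give
$$E\,\#\{i:0<|w_i|\le u\}\le Cmu.\tag{6}$$
This one-coordinate argument is familiar from the isolation estimates of Beier and Vöcking [5].

### 2.3 Two Standard Estimates

Let $\mathcal G_\gamma(R)$ be the event
$$\|X\|\le R\sqrt m,\qquad\sum_i\Lambda(e_i)\le Rm,\qquad\|x_\gamma\|\le R\sqrt{n/m}.$$

**Lemma 2** *Let $\delta>0$.*

*(a) There is $c\in(0,1)$ with the following property. If $Y$ is a standard Gaussian $M\times n$ matrix and $M\ge2n$, then with probability at least $1-\delta$, for every unit vector $x$, at most $n+M/6$ entries of $Yx$ have modulus below $c$.*

*(b) There is a function $R(L)$, independent of $m,n,\gamma$, such that the following holds with probability at least $1-\delta$. The data lie in $\mathcal G_\gamma(R(0))$, and they lie in $\mathcal G_\gamma(R(L))$ after any one $e_i$ is replaced by any number in $[-L,L]$.*

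*Proof:* (a) We may assume $\|Y\|\le R_1\sqrt M$. If the assertion fails, then $\|Y_Ix'\|\le2c\sqrt M$ for some $x'$ in a $(c/R_1)$-net of the sphere and some $I$ with $|I|>n+M/6$. The probability of this is at most
$$2^M(3R_1/c)^n(Cc)^{n+M/6}\le(C'c^{1/6})^M,$$
which is small for small $c$.

(b) The first two conditions follow from the Gaussian norm bound and (3). Put $D(x)=G_\gamma(x)-G_\gamma(0)$. The function $u\mapsto E\phi(u-e_1,\gamma)$, with $\phi(\cdot,0)=|\cdot|$, is even and convex, and its second derivative is at least $c$ on $[-1,1]$. So $ED(x)\ge cm\|x\|^2$ for $\|x\|\le1$. Symmetrization and contraction [13] give
$$E\sup_{\|x\|\le\rho}|D(x)-ED(x)|\le4\rho\sqrt{mn}.$$
Changing one error changes $D(x)$ by at most $2\|X\|\|x\|$. Take $\rho=R_2\sqrt{n/m}$ with $R_2$ large. If $\rho\le1$, then outside an event of small probability $D>0$ on the sphere of radius $\rho$, before and after the change. Convexity gives $\|x_\gamma\|\le\rho$.

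If $\rho>1$, it suffices to bound $\|x_\gamma\|$ by a constant. Given $\eta>0$, choose $L_0$ so that, outside an event of small probability, at most $\eta m$ errors exceed $L_0$ in modulus. Before and after the change,
$$D(x)\ge\|Xx\|_1-2\sqrt{\eta m}\,\|X\|\|x\|-(2L_0+2L+1)m.$$
By (a), $\|Xx\|_1\ge cm\|x\|/3$. A small $\eta$ completes the proof. □

## 3 The Data Given the Estimator

Fix $\gamma\in[0,1]$ and let $(x,y,w)$ solve (4). Rotate $\Re^n$, by a matrix depending only on $x$, so that $x=(\rho,0,\dots,0)^T$ with $\rho=\|x\|$. In these coordinates write $X=[g,Z]$, where $g$ is the first column. Then $e=\rho g-\gamma y-w$. Let $\mathcal F$ be generated by $(x,y,w,g)$.

In this section we work on the event $|T|\ge m/4$, which holds almost surely when $\gamma=0$. The matrix
$$\Sigma=I-y_Sy_S^T/\|y\|^2$$
has one eigenvalue in $[1/4,1]$, and its other eigenvalues equal $1$. Put $[\tilde g,G]=\Sigma^{-1/2}X_S$. Let $\Pi_S$ project $\Re^S$ onto $\tilde g^\perp$, let $\Pi_T$ project $\Re^T$ onto $s_T^\perp$, and put $G_\perp=\Pi_SG$.

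Let $\nu$ be the law of a standard Gaussian $p\times(n-1)$ matrix $G$, reweighted by $\det(G_\perp^TG_\perp)$. Under $\nu$, the row $\tilde g^TG/\|\tilde g\|$ is standard Gaussian, and $G_\perp$ is invariant under rotations of $\tilde g^\perp$. Multiplying a Wishart density by the determinant adds two degrees of freedom. So the singular values of $G_\perp$ are distributed as those of a standard Gaussian $(p+1)\times(n-1)$ matrix.

The next lemma is a computation of Kac–Rice type [4].

**Lemma 3** *(a) Given $\mathcal F$, the law of $G$ has density at most $4$ with respect to $\nu$. The matrix $\Pi_TZ_T$ is independent of $Z_S$, and its columns are independent standard Gaussian vectors in $s_T^\perp$.*

*(b) Given $(x,w,\Pi_Tg_T)$, the density of $(g_S,y_S)$ on $\Re^S\times(-1,1)^S$ is proportional, up to a factor in $[1/4,4]$, to $\|g_S\|^2\exp(-\|g_S\|^2/2+\Psi)$, where*
$$\Psi=-(n-1)\log\|y\|-\frac{(g_S^Ty_S)^2}{2|T|}+\sum_{i=1}^m\lambda(e_i).$$
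*Here $e=\rho g-\gamma y-w$ and $g_T=\Pi_Tg_T-s_T(g_S^Ty_S)/|T|$.*

*Proof:* Fix $X$ and $s$. The equation $X^Ty=0$ confines $y_S$ to a $k$-dimensional affine space, orthogonal to the range of $X_S$. The affine map $(x,y_S,w_T)\mapsto e$ therefore has Jacobian $\gamma^k\det(X_S^TX_S)^{1/2}$, with $0^0=1$. By the coarea formula, surface measure on that affine space equals $\det(X_S^TX_S)^{1/2}\delta_0(X^Ty)\,dy_S$, where $\delta_0$ is the Dirac measure.

Thus, on the event that the sign vector is $s$, the law of $(X,x,y_S,w_T)$ is a constant multiple of
$$\gamma^k\det(X_S^TX_S)\,e^{-\|X\|_F^2/2}\prod_if(a_i^Tx-\gamma y_i-w_i)\;\delta_0(X^Ty)\,dX\,dx\,dy_S\,dw_T .$$
The only restrictions are $|y_i|<1$ on $S$ and $s_iw_i>0$ on $T$.

The factors involving $f$ do not depend on $Z$. Given $\mathcal F$, the columns of $Z$ are therefore independent standard Gaussian vectors in $y^\perp$, reweighted by $\det(X_S^TX_S)$. Before reweighting, their $S$-parts have covariance $\Sigma$ and are independent of $\Pi_TZ_T$. Since $\Sigma$ differs from $I$ in one eigenvalue,
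$$\tfrac14\|\tilde g\|^2\det(G_\perp^TG_\perp)\le\det(X_S^TX_S)\le\|\tilde g\|^2\det(G_\perp^TG_\perp).$$
This proves (a). For (b), integrate over $Z$. Each column contributes $\|y\|^{-1}$, and $\|g_S\|^2\le\|\tilde g\|^2\le4\|g_S\|^2$. Finally, use $g^Ty=0$ to eliminate the component of $g_T$ along $s_T$. □

Let $\mathcal R$ be the $\mathcal F$-measurable event
$$\|g\|\le R\sqrt m,\qquad\sum_i\Lambda(e_i)\le Rm,\qquad\rho\le R\sqrt{n/m},\qquad|T|\ge m/4 .$$
It contains $\mathcal G_\gamma(R)\cap\{|T|\ge m/4\}$.

**Lemma 4** *(a) For every interval $U$ of length $u$,*
$$E\big[1_{\mathcal R}\,\#\{i\in S:y_i\in U\}\big]\le C_R\,u\,Ep .$$

*(b) Given $S$, the probability that $\mathcal R$ holds and $\|g_S\|>L\sqrt p$ is at most $e^{(C_R-L^2/4)p}$.*

*(c) Let $0<\eta<1$. Given $S$, the probability that $\mathcal R$ holds and*
$$\|(y-\alpha g)_I\|_1\le\eta p\quad\text{for some }\alpha\in\Re\text{ and }I\subset S\text{ with }|I|\ge p/2$$
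*is at most $e^{C_Rp}\eta^{p/2-1}$.*

*Proof:* Use the conditioning of Lemma 3(b), and start from a point $(g_S,y_S)$ at which $\mathcal R$ holds.

(a) Put $\omega_i=1+|g_i|\sqrt{p/m}$, and move $y_i$ by at most $1/\omega_i$ within $(-1,1)$. The first two terms of $\Psi$ change by at most $C_R$, because $\|y\|^2\ge m/4$ and $|g_S^Ty_S|\le R\sqrt{mp}$. Each error on $T$ moves by at most $\rho|g_i|/(\omega_i|T|)\le4R/m$. The error $e_i$ moves by at most $1/\omega_i$, and $\Lambda(e_i)\le C_R\omega_i$.

By (3), $\Psi$ changes by at most $C_R$. Hence, on $\mathcal R$, the density of $y_i$ given all the other variables is at most $C_R\omega_i$. If $\|g_S\|\le R\sqrt m$, then $\sum_{i\in S}\omega_i\le(1+R)p$. This proves (a).

(b), (c) Move to any point $(g_S',y_S')$ with $\|g'_S\|\le2\sqrt p$. The first two terms of $\Psi$ change by at most $C_Rp$. Each error on $T$ moves by at most $C_Rp/m$, and $\|e_S\|^2\le C_Rp$ at both points. By (3), $\Psi$ changes by at most $C_Rp$. Integrating over $(g'_S,y'_S)$ shows that, on $\mathcal R$, the conditional density is at most
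$$e^{C_Rp}\|g_S\|^2e^{-\|g_S\|^2/2}.$$
This gives (b). For fixed $g_S$ and $I$, the vectors $y_I$ in (c) are covered by $C/\eta$ balls of ℓ₁-radius $2\eta p$, each of volume at most $(C\eta)^{|I|}$. Summing over at most $2^p$ sets $I$ gives (c). □

Lemmas 2(b), 3(a) and 4(b) imply that the optimal basis of [L1] satisfies
$$\|X_S\|\le\|g_S\|+\|G\|\lesssim\sqrt n\qquad(\gamma=0).\tag{7}$$

## 4 Small Thresholds: The Upper Bound

From now on let $\Delta x=x_\gamma-x_0$, and define $\Delta y$ and $\Delta w$ in the same way. Put
$$t=\|\Delta x\|,\qquad N_\gamma=\#\{i:s_i^\gamma\ne s_i^0\},\qquad N_*=(\gamma^2m^2n)^{1/3}.$$
The complementarity gap mentioned in the introduction is $\Delta w^T\Delta y$. Its terms are
$$\Delta w_i\Delta y_i=|w_{\gamma,i}|(1-s_i^\gamma y_{0,i})+|w_{0,i}|(1-s_i^0y_{\gamma,i})\ge0.\tag{8}$$

The first step below uses the divergence of $y$ with respect to $e$, as in Stein-type calculations for M-estimators [6].

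**Lemma 5** *With $k,H,S$ taken at threshold $\gamma>0$,*
$$Ek+E\|(I-H)y_S\|^2\le C\gamma m,\qquad E\|\Delta y\|^2\le C\gamma m,\qquad E\,\Delta w^T\Delta y\le C\gamma^2m.$$

*Proof:* By (5), $-\partial y_i/\partial e_i$ equals $(1-H_{ii})/\gamma$ on $S$ and $0$ on $T$. These numbers sum to $k/\gamma$. As a function of $e_i$, the entry $y_i$ is nonincreasing with values in $[-1,1]$. Hence $Ek/\gamma\le2m\sup f$.

If $|T|<m/4$, then $k>m/4$ and $\|y_S\|^2\le4k$. Otherwise we use
$$\|(I-H)y_S\|\le\operatorname{dist}\big(\Sigma^{-1/2}y_S,\operatorname{range}[\tilde g,G]\big).$$
Under $\nu$, the orthogonal complement of this range is a uniform $k$-dimensional subspace of $\tilde g^\perp$. The expected squared distance is then at most $4pk/(p-1)\le8k$. Lemma 3(a) gives the first assertion.

By (5), $\frac{d}{d\gamma}\|y_\gamma\|^2=-\frac2\gamma\|(I-H)y_S\|^2$ almost everywhere. Also $y_\gamma=y_0$ for small $\gamma$. Integration gives
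$$E(\|y_0\|^2-\|y_\gamma\|^2)\le C\gamma m .$$
Finally, $X\Delta x=\gamma y_\gamma+\Delta w$ is orthogonal to $\Delta y$, so
$$\Delta w^T\Delta y+\tfrac\gamma2\|\Delta y\|^2=\tfrac\gamma2\big(\|y_0\|^2-\|y_\gamma\|^2\big).$$
Both terms on the left are nonnegative. □

**Lemma 6** *Let $\gamma\le Ln/m$ with $L\ge1$, and let $\mathcal G=\mathcal G_0(R)\cap\mathcal G_\gamma(R)$. Then $E[N_\gamma1_{\mathcal G}]\le C_{R,L}N_*$.*

*Proof:* We have $\gamma m\le LN_*$ and $N_*\le Ln$. If $|T|<m/4$ at threshold $\gamma$, then $N_\gamma\le4k$. By Lemma 5 this case contributes at most $C\gamma m$.

Put $u=N_*/m$ and $u'=N_*/(Ln)\le1$. Call $i$ *marginal* if, in one of the two solutions, $0<|w_i|\le u$ or $0<1-|y_i|\le u'$. By (6) and Lemmas 4(a) and 5, the expected number of marginal indices on the rest of $\mathcal G$ is at most $C_{R,L}N_*$.

If the signs differ at an index that is not marginal, then its term (8) is at least $uu'$. The expected number of these indices is at most
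$$C\gamma^2m/(uu')=CLN_*.\qquad\square$$

The next lemma converts the number of sign differences into a distance.

**Lemma 7** *For every $\delta>0$ there are $R$ and $C$ such that $\mathcal G=\mathcal G_0(R)\cap\mathcal G_\gamma(R)$ has probability at least $1-\delta$ and*
$$P(t\ge\tau)\le\delta+\frac{C\,E[N_\gamma1_{\mathcal G}]}{m\tau}\qquad\text{whenever }C\gamma\le\tau\le1.$$

*Proof:* Let $\mathcal E$ be the event of Lemma 2(a) for $X$, intersected with the events of Lemma 2(b) at $0$ and $\gamma$. Take each with failure probability $\delta/3$. Put $L=4R(0)^2+1$ and $R=\max\{R(0),R(L)\}$. Then $\mathcal E\subset\mathcal G$.

Consider the event $\mathcal B=\mathcal E\cap\{t\ge\tau,\ N_\gamma\le m/12\}$. On it, at least $m/3$ indices satisfy $|a_i^T\Delta x|\ge c\tau\ge2\gamma$. None of them is active in both solutions. Remove those at which the signs differ, and those with $|a_i^Tx_0|>L-1$. The latter number at most $m/12$, since $\|Xx_0\|\le R(0)^2\sqrt n$. At least $m/6$ indices remain, each satisfying, for some $\sigma=\pm1$,
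$$s_i^0=s_i^\gamma=\sigma,\qquad|a_i^Tx_0|\le L-1,\qquad|a_i^T\Delta x-\sigma\gamma|\ge c\tau/2.\tag{9}$$

Let $\mathcal B_{i,\sigma}$ be the event that $\mathcal E$ and (9) hold. Fix all data except $e_i$, and suppose that $\mathcal B_{i,\sigma}$ occurs for some value of $e_i$. By Lemma 1(b), the two solutions lose the sign $\sigma$ at the points $a_i^Tx_0$ and $a_i^Tx_\gamma-\sigma\gamma$. So there is an interval of values of $e_i$, of length $c\tau/2$ and contained in $[-L,L]$, on which the signs differ. On this interval $\mathcal G$ holds, by Lemma 2(b). Since $f$ is bounded below on $[-L,L]$,
$$P(\mathcal G,\ s_i^0\ne s_i^\gamma)\ge c'\tau P(\mathcal B_{i,\sigma}).$$
Summing over $i$ and $\sigma$ gives $2E[N_\gamma1_{\mathcal G}]\ge c'\tau mP(\mathcal B)/6$. Markov's inequality handles the event $\mathcal E\cap\{N_\gamma>m/12\}$. □

**Proposition 1** *If $\gamma m/n$ is bounded, then $t\lesssim\min\{\gamma\sqrt n,\ (\gamma^2n/m)^{1/3}\}$.*

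*Proof:* Take $\tau=MN_*/m$ with $M$ large. If $\tau\le1$, Lemmas 6 and 7 give $P(t\ge\tau)\le\delta+C/M$. If $\tau>1$, then $t\le2R\tau$ on $\mathcal G$. Thus
$$t\lesssim N_*/m=(\gamma^2n/m)^{1/3}=\gamma\sqrt n\,(\gamma m\sqrt n)^{-1/3}.$$
This suffices unless $\gamma m\sqrt n\to0$.

In that case put $\gamma_1=\eta/(m\sqrt n)$, with $\eta>0$ small and fixed. By Lemma 6,
$$P(s^{\gamma_1}\ne s^0)\le\delta+C\eta^{2/3}.\tag{10}$$
If the sign vectors agree, then so do the dual solutions, because $p=n$. Interpolating in (4) gives $\Delta x=(\gamma/\gamma_1)(x_{\gamma_1}-x_0)$ for $\gamma\le\gamma_1$. The first part gives $\|x_{\gamma_1}-x_0\|\lesssim1/m$. Hence $t\lesssim\gamma\sqrt n$. □

## 5 Small Thresholds: The Lower Bound

We use four classical results. Below, $\chi$ denotes a standard Gaussian vector.

- For $u>1$, the $l$th smallest singular value of a standard Gaussian $M\times M$ matrix exceeds $Cul/\sqrt M$ with probability at most $e^{-cul}$ (Szarek [21]; in this form, Wei [23, Theorem 1.6]).
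- The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák [20]).
- Among convex bodies $\mathcal K$ of given volume, the ball minimizes $E\sup_{z\in\mathcal K}\chi^Tz$ (Urysohn; see [3]).
- Translating a symmetric convex set does not increase its standard Gaussian measure (Anderson [2]).

We construct a vector that is almost annihilated by $X_S^T$, correlates with $y_S$, and is small wherever the dual margin is small. The use of Šidák's inequality to avoid a logarithm follows an idea of Gluskin [10].

**Lemma 8** *Let $n\to\infty$ and $\gamma m/n\to0$, where $\gamma=0$ is allowed. Take $S$ and $y$ at threshold $\gamma$, and put $\mu_i=1-|y_i|$. Let $\beta$ be either $y_S$ or the restriction to $S$ of a uniform vector in $[-1,1]^m$ independent of the data.*

*For every $\delta>0$ there are $C$ and $J_0$ such that, for all large $m$ and each integer $J\in[J_0,n/2]$, with probability at least $1-\delta$ there is $\zeta\in\Re^S$ with*
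$$\zeta^T\beta\ge J/C,\qquad\|\zeta\|\le C\sqrt J,\qquad\|X_S^T\zeta\|\le CJ^{3/2}/\sqrt n,\qquad|\zeta_i|\le C\mu_i\sqrt{n/J}.$$

*Proof:* We discard finitely many events, each of probability a small multiple of $\delta$. No constant depends on $J$. By Lemmas 2 and 5, we may assume $\mathcal R$ and $p\le2n$.

By Lemma 4(a), the set $I=\{i\in S:\mu_i\ge c\}$ has at least $p/2$ elements. By Lemma 4(c), $\min_\alpha\|(\beta-\alpha g_S)_I\|_1\ge cn$. The same volume estimate applies to a uniform $\beta$. Linear programming duality gives a vector $v$, supported on $I$, with
$$\|v\|_\infty\le1,\qquad v^Tg_S=0,\qquad v^T\beta\ge cn.$$
Choose it as a function of $\mathcal F$ and $\beta$. The vector $\tilde v=\Sigma^{1/2}v$ is orthogonal to $\tilde g$, and $c\sqrt n\le\|\tilde v\|\le C\sqrt n$.

By Lemma 3(a), we may give $G$ the conditional law $\nu$, at the cost of a factor $4$ in failure probabilities. Let $V\subset\tilde g^\perp$ be spanned by eigenvectors of $G_\perp G_\perp^T$ for its $J$ smallest eigenvalues on $\tilde g^\perp$, with ties resolved uniformly. Complete the Gaussian $(p+1)\times(n-1)$ matrix of Section 3 to a square one. The singular value bound, with $l=J+2$, gives
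$$\|G_\perp^Tu\|\le CJ\|u\|/\sqrt n\qquad(u\in V).$$

The subspace $V$ is uniformly distributed. We may therefore write it as the range of $\Pi_S\Gamma$, where $\Gamma$ is a standard Gaussian $p\times J$ matrix given $\mathcal F$ and $\beta$. We may assume $\|\Gamma\|\le C\sqrt n$. Put $B=\Sigma^{-1/2}\Pi_S$, so that $\|B\|\le2$. Every vector
$$\zeta=B\Gamma z/\sqrt n,\qquad\|z\|\le C\sqrt J,$$
satisfies the second and third inequalities. It remains to choose $z$.

Write $\Gamma=\tilde v\chi^T/\|\tilde v\|+\Gamma'$, where $\chi=\Gamma^T\tilde v/\|\tilde v\|$ is standard Gaussian and independent of $\Gamma'$. Let $c_i^T$ be the rows of $B\Gamma'$. Then
$$\sqrt n\,\zeta_i=\frac{v_i}{\|\tilde v\|}\chi^Tz+c_i^Tz.\tag{11}$$
Each $c_i$ is a standard Gaussian vector in $\Re^J$ multiplied by a number at most $2$. Define
$$\mathcal K_0=\{z:\ |c_i^Tz|\le\mu_in/\sqrt J\ \text{ for all }i\in S\}.$$
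The function $\kappa(u)=-\log P(|N(0,1)|\le u)$ is decreasing and integrable on $(0,\infty)$. By Šidák's inequality, $\mathcal K_0$ has Gaussian measure at least $e^{-Q}$, where
$$Q=\sum_{i\in S}\kappa\Big(\frac{\mu_in}{\sqrt J\|c_i\|}\Big).$$
Lemma 4(a) gives
$$E[Q1_{\mathcal R}]\le Cn\,E\int_0^\infty\kappa\Big(\frac{un}{2\sqrt J\|\chi\|}\Big)du\le CJ.$$
So we may assume $Q\le CJ$.

Intersect $\mathcal K_0$ with a ball of radius $C'\sqrt J$, with $C'$ large. The resulting symmetric convex body $\mathcal K$ has Gaussian measure, and hence volume, at least $e^{-CJ}/2$. It does not depend on $\chi$. Urysohn's inequality gives $E_\chi\sup_{\mathcal K}\chi^Tz\ge cJ$. The supremum is a $C'\sqrt J$-Lipschitz function of $\chi$. For $J\ge J_0$, Gaussian concentration shows that it exceeds $cJ/2$ outside an event of small probability.

By (11),
$$\zeta^T\beta=\frac{v^T\beta}{\sqrt n\|\tilde v\|}(\chi+\chi_0)^Tz,$$
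where $\chi_0$ does not depend on $\chi$ and the scalar factor is at least $c$. By Anderson's inequality, the shift $\chi_0$ does not increase the probability that the supremum over $\mathcal K$ is small. Thus some $z\in\mathcal K$ gives the first inequality.

For the last inequality, the second term of (11) contributes at most $\mu_i\sqrt{n/J}$ to $|\zeta_i|$. We may assume $\|\chi\|\le C\sqrt J$. The first term then contributes at most $CJ/n$, and it vanishes unless $\mu_i\ge c$. □

**Proposition 2** *If $n\to\infty$ and $\gamma m/n\to0$, then $t\gtrsim\min\{\gamma\sqrt n,\ (\gamma^2n/m)^{1/3}\}$.*

*Proof:* Let $S$ be the optimal basis of [L1]. Then
$$X_S\Delta x=\gamma y_{0,S}+\gamma\Delta y_S+w_{\gamma,S}.$$
By (8), $\sum_{i\in S}(1-|y_{0,i}|)|w_{\gamma,i}|\le\Delta w^T\Delta y$. Take the inner product with the vector of Lemma 8 at threshold $0$, and apply Lemma 5. With probability at least $1-\delta$,
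$$\frac{\gamma J}{C}\le\frac{J^{3/2}}{\sqrt n}\,t+\gamma\sqrt{J\gamma m}+\sqrt{\frac nJ}\,\gamma^2m,\tag{12}$$
where $C$ does not depend on $J$.

The last two terms, divided by $\gamma J$, are $(\gamma m/J)^{1/2}$ and $(N_*/J)^{3/2}$. Also $\gamma m\le N_*=o(n)$ for large $m$. Choose $J=\lceil L\max\{1,N_*\}\rceil$ with $L$ a large constant. These two terms are then absorbed by the left side, and $t\ge c\gamma\sqrt{n/J}$. Since $\gamma\sqrt{n/N_*}=(\gamma^2n/m)^{1/3}$, the claim follows. □

## 6 Large Thresholds

In Lemma 9 and Proposition 3 we assume that $\gamma m\to\infty$ and that $\gamma m/n$ is bounded away from zero. The symbols $S,T,s,y,Z$ refer to [L1]. Put
$$r=r(x_0),\qquad v=Xx_0,\qquad q=\psi(r/\gamma)-y.$$
Then $\|v\|\lesssim\sqrt n$, and $X^Tq$ is the gradient of $G_\gamma$ at $x_0$. We have $q_S=-y_S$ and $q_i=-s_i(1-|r_i|/\gamma)_+$ on $T$.

Let $\mathcal C$ be generated by $(X,s,e_S)$. By (4), given $\mathcal C$ the errors on $T$ are independent, each conditioned only on $s_i(v_i-e_i)>0$.

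**Lemma 9** *We have $\|X^Tq\|\lesssim\sqrt{\gamma mn}$ and $\|\Pi_Tq_T\|^2\gtrsim\gamma m$.*

*Proof:* Let $F$ be the distribution function of $f$. For $i\in T$ we have $E[q_i\mid\mathcal C]=-s_iQ(s_iv_i)$, where
$$Q(u)=F(u)^{-1}\int_0^\gamma(1-z/\gamma)f(u-z)\,dz.$$
By (3), $f(u)/F(u)\le C(1+|u|)$. Hence $Q(u)\le\int_{u-\gamma}^uf/F\le C\gamma(1+|u|)$. On $[-1,1]$ the function $Q$ is $C\gamma$-Lipschitz. Together these facts give $|Q(u)-Q(0)|\le C\gamma|u|$ for all $u$.

Since $X_T^Ts_T=-X_S^Ty_S$, (7) yields
$$\|E[X^Tq\mid\mathcal C]\|\le\|X_S^Ty_S\|+C\gamma\|X\|\|v\|\lesssim n+\gamma\sqrt{mn}.$$
The conditional mean square deviation of $X^Tq$ is at most
$$C\gamma\sum_i\|a_i\|^2(1+|v_i|)\le C\gamma\Big(\|X\|_F^2+\|v\|\Big(\sum_i\|a_i\|^4\Big)^{1/2}\Big)\lesssim\gamma mn.$$
This proves the first assertion.

Outside an event of small probability, at least $m/4$ indices in $T$ have $|v_i|\le C$. Each has conditional probability at least $c\gamma$ of $|r_i|\le\gamma/2$, and at least $c$ of $|r_i|>1$. So $s_iq_i\le-1/2$ for $\gtrsim\gamma m$ indices of $T$, and $s_iq_i=0$ for $\gtrsim m$ indices. The squared distance of $q_T$ from the multiples of $s_T$ is therefore $\gtrsim\gamma m$. □

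**Proposition 3** *We have $t\gtrsim\sqrt{\gamma n/m}$. If $\gamma m/n\to\infty$, then also $t\lesssim\sqrt{\gamma n/m}$.*

*Proof:* Put $\Delta r=X\Delta x$ and $d=y_\gamma-\psi(r/\gamma)=\Delta y-q$. By the definition of $\psi$ and Lemma 9,
$$d_i\Delta r_i\ge\gamma d_i^2+|d_i|(|r_i|-\gamma)_+,\qquad d^T\Delta r=-q^TX\Delta x\lesssim t\sqrt{\gamma mn}.\tag{13}$$

*Lower bound.* Let $\hat q=\Pi_Tq_T/\|\Pi_Tq_T\|$. By Lemma 3(a), given $\mathcal F$,
$$Z_T=\hat q\chi^T+Z'-s_Ty_S^TZ_S/|T|.$$
Here $\chi,Z',Z_S$ are independent, $\chi$ is standard Gaussian in $\Re^{n-1}$, and $Z'$ has independent standard Gaussian columns in $\{s_T,\hat q\}^\perp$. The vector $Z^Tq$ is $\|\Pi_Tq_T\|\chi$ plus a function of $Z_S$. Anderson's inequality and Lemma 9 give $\|Z^Tq\|\gtrsim\sqrt{\gamma mn}$.

The unit vector $\theta=Z^Tq/\|Z^Tq\|$ is independent of $Z'$. Write $Z\theta=u+z$, where $z_S=0$ and $z_T=Z'\theta$. Then $\|u\|\lesssim\sqrt n$ by (7). Given $\mathcal F$, each $z_i$ is a centered Gaussian variable of variance at most $1$. By (6),
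$$M:=\|u\|^2+\sum_{i\in T}z_i^2\,1\{|r_i|\le\gamma(1+|z_i|)\}\lesssim\gamma m.$$
We have $\|Z^Tq\|=-d^TZ\theta$. For $0<\alpha\le\gamma$, completing the square in (13) gives
$$\alpha\|Z^Tq\|\le d^T\Delta r+\frac1{4\gamma}\sum_i\big(\alpha|u_i|+\alpha|z_i|-(|r_i|-\gamma)_+\big)_+^2\le d^T\Delta r+\frac{\alpha^2M}{2\gamma}.$$
Thus, with probability at least $1-\delta$ and for all such $\alpha$,
$$\alpha\sqrt{\gamma mn}\le Ct\sqrt{\gamma mn}+C\alpha^2m.$$
Take $\alpha=c\sqrt{\gamma n/m}$ with $c$ small. Then $\alpha\le\gamma$ and $t\ge\alpha/(2C)$.

*Upper bound.* Now $n/m\to0$, so $T'=\{i\in T:|v_i|\le1\}$ satisfies $|T'|/m\to1$ in probability. For $i\in T'$ we have $P(|r_i|\le\gamma/2\mid\mathcal C)\ge c_0\gamma$. Using auxiliary randomness, we can therefore select each of the $m$ indices independently with probability $c_0\gamma$, independently of $\mathcal C$, so that every selected index in $T'$ has $|r_i|\le\gamma/2$.

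The selected rows form a standard Gaussian matrix with $(1+o(1))c_0\gamma m$ rows, and only a vanishing fraction of them lie outside $T'$. Apply Lemma 2(a) to this matrix. With probability at least $1-\delta$, at least $c\gamma m$ indices satisfy $|r_i|\le\gamma/2$ and $|\Delta r_i|\ge ct$. Each contributes at least $ct\min\{ct/\gamma,1/2\}$ to $d^T\Delta r$. By (13),
$$\min\{t,\gamma\}\lesssim\sqrt{\gamma n/m}=o(\gamma),$$
which proves the claim. □

*Proof of Theorem 1:* The upper bound is Proposition 1 if $\gamma m/n$ is bounded, and Proposition 3 if $\gamma m/n\to\infty$.

Propositions 2 and 3 give the lower bound unless both $n$ and $\gamma m$ are bounded. In that case, Lemmas 2, 4(a) and 5 give $\min_i|y_{\gamma,i}|\gtrsim1$, and so $\min_i|r_i(x_\gamma)|\gtrsim\gamma$. On the optimal basis $S$ of [L1] we have $r_S(x_\gamma)=X_S\Delta x$. By (7), $t\gtrsim\gamma\asymp\gamma\sqrt n$. □

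## 7 Further Results

### 7.1 The Madsen–Nielsen Extrapolation

At an M-estimator $x_\gamma$, the algorithms of [15, 19] solve
$$AWA^Th=As^\gamma,\qquad W=\operatorname{diag}\big(1-(s_i^\gamma)^2\big),$$
and test $x_\gamma+\gamma h$ as a candidate for $x_0$. Let $\gamma_0=\sup\{\gamma:s^\gamma=s^0\}$. For $\gamma<\gamma_0$ the candidate is exact. Well above $\gamma_0$ it can be worse than the point from which it is computed.

We say that $\gamma$ is in the *middle range* if $\gamma m\sqrt n\to\infty$ and $\gamma m/n\to0$. This forces $n\to\infty$.

**Theorem 2** *Under the assumptions of Theorem 1, the following hold.*

*(a) In the middle range,*
$$\frac{\|x_\gamma+\gamma h-x_0\|}{\|x_\gamma-x_0\|}\gtrsim\min\Big\{(\gamma m\sqrt n)^{1/3},\ \Big(\frac n{\gamma m}\Big)^{1/6}\Big\}\to\infty.$$

*(b) In the middle range, for each $\delta\in(0,1/2)$ there are $C$ and events $\mathcal G$ of probability at least $1-\delta$ such that, for large $m$,*
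$$C^{-1}(\gamma^2m^2n)^{1/3}\le E[N_\gamma1_{\mathcal G}]\le C(\gamma^2m^2n)^{1/3}.$$

*(c) If $n\to\infty$, then $\gamma_0\asymp1/(m\sqrt n)$.*

*Proof:* (a) At threshold $\gamma$ we have $X_Sh=-Hy_S$, so $y_S=-X_Sh+(I-H)y_S$. By Lemmas 8 and 5, with probability at least $1-\delta$,
$$J/C\le J^{3/2}\|h\|/\sqrt n+\sqrt{J\gamma m}.$$
Taking $J=\lceil L(1+\gamma m)\rceil$ with $L$ large gives $\|h\|\gtrsim\sqrt{n/(1+\gamma m)}$. By Theorem 1, $\gamma\|h\|/t$ is at least of the stated order. That order tends to infinity, so the triangle inequality completes the proof.

(b) Take $\mathcal G$ from Lemma 7. The upper bound is Lemma 6. By Theorem 1, $P(t\ge\tau)\ge3/4$ for $\tau=cN_*/m$, with $c$ small and $m$ large. Since $\tau/\gamma\to\infty$, Lemma 7 gives the lower bound.

(c) The lower bound is (10). If the upper bound failed, there would be a subsequence and thresholds $\gamma$ in the middle range with $P(\gamma<\gamma_0)$ bounded away from zero. On that event $x_\gamma+\gamma h=x_0$, which contradicts (a). □

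Following a result that assumes a regularity condition, Pınar [19, Section 5] suggests that the last segment is reached when $\gamma$ is at the level of the smallest nonzero optimal residual. By (6), that residual is $\gtrsim1/m$. In the present model, part (c) shows that $\gamma$ must be smaller by a further factor of order at least $\sqrt n$.

**Example 1** Let $m=2n$, the shape of the test problems reported in [19], and let $\gamma=1/m$. By Lemma 5, the active set has only $n+O(1)$ elements in expectation. Nevertheless, the sign vector differs from the optimal one in order $n^{1/3}$ places, in the sense of Theorem 2(b). The M-estimator is at distance of order $n^{-2/3}$ from $x_0$. The extrapolated point is at distance at least of order $n^{-1/2}$.

### 7.2 Sensitivity of the ℓ₁ Estimator

The exponent $2/3$ also appears without any smoothing.

**Theorem 3** *Assume (A1), (A2), $m\ge2n$, $n\to\infty$, $\varepsilon>0$ and $\varepsilon m/n\to0$. Let $\xi$ be uniform on $[-1,1]^m$ and independent of the data. Let $x'$ be the ℓ₁ estimator for the observations $b+\varepsilon\xi$. Then*
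$$\|x'-x_0\|\asymp\min\{\varepsilon\sqrt n,\ (\varepsilon^2n/m)^{1/3}\}.$$

*Proof:* The density of $e_i+\varepsilon\xi_i$ is even, and its value at zero is bounded below. Its logarithmic derivative at $u$ is an average of values of $\lambda'$ on $[u-1,u+1]$. So it satisfies (A2) with $3K$, and Sections 2 and 3 apply to the perturbed problem with uniform constants.

Let $(x',y',w')$ solve that problem, and let $\Delta$ now denote differences from the unperturbed solution. Then $X\Delta x=\varepsilon\xi+\Delta w$, so $\Delta w^T\Delta y=-\varepsilon\xi^T\Delta y$.

With all other data fixed, $y_i'=\Phi(e_i+\varepsilon\xi_i)$ almost surely. Here $\Phi$ is nonincreasing with values in $[-1,1]$, being the limit as $\gamma\to0$ of the functions in the proof of Lemma 5. Hence
$$E[-\xi_iy_i']=E\big[\xi_i(\Phi(e_i)-\Phi(e_i+\varepsilon\xi_i))\big]\le2\varepsilon\sup f.$$
Since $E\xi^Ty_0=0$, we obtain $E\Delta w^T\Delta y\le C\varepsilon^2m$.

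Identity (8) is unchanged. The proof of Lemma 6 therefore applies with $\varepsilon$ in place of $\gamma$, and with $p=n$ in both solutions. In the proof of Lemma 7, an index active in both solutions has $|a_i^T\Delta x|\le\varepsilon$. When $e_i$ varies with $\xi$ fixed, the two signs are lost at $a_i^Tx_0$ and $a_i^Tx'-\varepsilon\xi_i$. So that proof applies with $\varepsilon\xi_i$ in place of $\sigma\gamma$, using Lemma 2(b) with $L+1$ for the perturbed errors. The proof of Proposition 1, including the interpolation, now gives the upper bound.

On the optimal basis $S$ of the unperturbed problem, $X_S\Delta x=\varepsilon\xi_S+w'_S$. Lemma 8 with $\beta=\xi_S$ gives (12), with $\varepsilon$ in place of $\gamma$ and without the middle term. The choice of $J$ in Proposition 2 gives the lower bound. □

## 8 Conclusions

For Gaussian designs with $2\le n\le m/2$ and errors satisfying (A2), we have found the order of the distance from Huber's M-estimator to the ℓ₁ estimator at every threshold up to $1$. In growing dimension, the linear behavior that underlies finite termination is confined to thresholds of order $1/(m\sqrt n)$. From there up to $n/m$, the distance follows a two-thirds law. In the interior of that range, extrapolating the current segment to $\gamma=0$ increases the error.

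The results give orders in probability at each prescribed threshold. They do not identify limiting constants, and they do not bound the number of Newton steps. The Gaussian design is used essentially in Lemma 3. We leave open whether the same law holds for other dense designs, or in the presence of an intercept.
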